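# On the Random Generalization Error Caused by Noise Injection During Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding Gaussian noise to the training inputs is a standard way to regularize a model. Using a correlated Gaussian equivalence conjecture, Dhifallah and Lu predicted that the generalization error of a random feature model trained in this way has a deterministic limit. We show how far such predictions can be extended. The noise shifts the mean of the features, which can give the predictor a random offset of order one. We derive the exact limit law of the resulting error. It is non-degenerate for ReLU features with an intercept, at every positive noise level. For centered activations, the same law disproves the conjecture within its original model. With continuously distributed hidden biases, we prove a lower bound that excludes every deterministic formula, with one exception: sinusoidal activations without an intercept. We also find a rank-one term missing from the ridge penalty that describes many injections.

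## I. Introduction

Training on noisy copies of the data has long been understood as a form of regularization [2]. Dhifallah and Lu [1] gave a precise version of this principle for the random feature model [3]. Their theory assigns a single number to the generalization error in the high-dimensional limit. We study when such a number exists, and what replaces it when it does not.

The data are $n$ pairs $(y_i,a_i)$ with $a_i\in\mathbb R^p$ and $y_i=\varphi(a_i^\top\xi)$. Here $\xi$ is a unit vector and $\varphi$ is a possibly random link function. The predictors have the form
$$a\mapsto w_0+w^\top\sigma(F^\top a+b).$$
The feature matrix $F\in\mathbb R^{p\times k}$ and the hidden biases $b\in\mathbb R^k$ are random and are not trained. The intercept $w_0$ is either trained or fixed at zero. The model of [1] has $w_0=0$ and $b=0$.

### A. Learning Formulation

Each input is replaced by $\ell$ noisy copies. The *noisy formulation* minimizes
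$$\frac1{n\ell}\sum_{i=1}^n\sum_{j=1}^\ell\Big(y_i-w_0-w^\top\sigma\big(F^\top[a_i+\Delta z_{ij}]+b\big)\Big)^2+\lambda\|w\|^2.\tag{1}$$

For $b=0$, two simpler problems are proposed in [1]. Let $z$ be standard Gaussian and let $h_\nu$ be the orthonormal Hermite polynomials. Put $\rho=1/(1+\Delta^2)$ and $c_\nu=\mathbb E[\sigma(z/\sqrt\rho)h_\nu(z)]$. The constants of [1] are
$$\mu_0=c_0,\quad\tilde\mu_1=c_1\sqrt\rho,\quad\hat\mu_1=c_1\sqrt{1-\rho},\quad\mu_2^2=\sum_{\nu\ge2}c_\nu^2\rho^\nu,\quad\mu_3^2=\sum_{\nu\ge2}c_\nu^2(1-\rho^\nu).$$
The *Gaussian formulation* replaces the feature vectors in (1) by
$$\mu_0\mathbf 1+\tilde\mu_1F^\top a_i+\hat\mu_1F^\top z_{ij}+\mu_2g_i+\mu_3g_{ij},\tag{2}$$
where $g_i,g_{ij}$ are independent standard Gaussian vectors. The *limiting formulation* minimizes
$$\frac1n\sum_{i=1}^n\big(y_i-w_0-w^\top\hat\sigma(F^\top a_i)\big)^2+w^\top\Big(R+\frac dp\mathbf 1\mathbf 1^\top\Big)w+\lambda\|w\|^2,\tag{3}$$
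where $\hat\sigma(t)=\mathbb E\sigma(t+\Delta z)$ and $R=\hat\mu_1^2F^\top F+\mu_3^2I$. This $\hat\sigma$ meets the moment conditions of [1, Theorem 2]. We have added the parameter $d\ge0$, which is zero in [1].

The correlated Gaussian equivalence conjecture (cGEC) of [1] asserts that (1) and (2) have the same asymptotic performance.

### B. Performance Measure

A minimizer $(\hat w_0,\hat w)$ of any of these problems is evaluated on a fresh, noiseless input $a$:
$$\mathcal E_{\rm test}=4^{-\upsilon}\,\mathbb E\Big[\big(\varphi(a^\top\xi)-\hat\varphi(\hat w_0+\hat w^\top\sigma(F^\top a+b))\big)^2\Big].$$
The expectation is over the test pair only. Regression means $\hat\varphi(t)=t$ and $\upsilon=0$. Classification means $\hat\varphi=\operatorname{sign}$ and $\upsilon=1$.

The noiseless counterparts of the constants above are $\mu_{0s}=\mathbb E\sigma(z)$, $\mu_{1s}=\mathbb E[z\sigma(z)]$ and $\mu_{2s}^2=\operatorname{Var}\sigma(z)-\mu_{1s}^2$.

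### C. Contributions

**(C.1)** We compute the limit law of $\mathcal E_{\rm test}$ when the intercept is trained, or when the features and labels are centered (Theorem 1). For regression it is a constant plus the square of a Gaussian variable. The law depends on the second Hermite coefficients of the activation and of the teacher, which the Gaussian formulation treats as noise.

**(C.2)** We prove a lower bound against every prediction of the regression error, even one that knows $F$, $b$ and $\xi$ (Theorem 2). With continuously distributed hidden biases, the only nonlinear model that escapes it is the sinusoidal one without an intercept.

**(C.3)** We show that many injections correspond to (3) with $d=(1-\rho^2)c_2^2$ (Theorem 3). Omitting this rank-one term changes the generalization error at leading order.

**(C.4)** We show that the cGEC can fail by the whole gap between perfect classification and chance, under the assumptions of [1] (Theorem 4).

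### D. Related Work

Gaussian equivalence without noise injection is proved in [4], [5]. Universality under data augmentation is studied in [6], [7]. Morisset, Durmus and Hardy [8] obtain deterministic equivalents for augmented feature regression under a stability condition on the augmentation. Tripuraneni, Adlam and Pennington [9] treat a change of input scale between training and testing, without an intercept or biases. The high-dimensional error formulas in these works are deterministic.

Wen et al. [10] show that Gaussian equivalence fails for Gaussian inputs when $n$ and $k$ are of order $p^2$ and the training or test loss is not quadratic. Our failure occurs in the proportional regime, even when both losses are quadratic. To our knowledge, a random limit for the error has not been established before in this setting. A related mismatch between training and test statistics is discussed for dropout in [11].

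Several of our tools are known. The rank-one term in kernel matrices goes back to El Karoui [12]. Lemma 1 follows the usual leave-one-out method [8], [13]. Central limit theorems for linear functionals of regularized estimators appear in [14] for Gaussian designs and in [15] for ridge regression with non-Gaussian predictors. We need one for nonlinear features in dependent blocks, with the centering accurate to $o(n^{-1/2})$. We prove it by the Stein–Tikhomirov method and Chatterjee's second order Poincaré inequality [16].

### E. Organization

Section II explains the mechanism, and Section III lists the assumptions. Section IV states the main results. Section V works out an example. The proofs are in Section VI, Section VII concludes, and the appendix in Section VIII proves two auxiliary lemmas.

## II. The Random Offset with an Intuitive Explanation

Let $m$ and $m_s$ be the mean feature vectors on noisy and clean inputs. Their entries are $m(b_r)$ and $m_s(b_r)$, where
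$$m(t)=\mathbb E\sigma(z/\sqrt\rho+t),\qquad m_s(t)=\mathbb E\sigma(z+t).$$
We call the mean test prediction $\hat\tau=\hat w_0+m_s^\top\hat w$ the *offset*. The rest of this section is heuristic and is not used in the proofs.

Training forces $\hat w_0+m^\top\hat w$ to be close to $\mathbb Ey$. The offset differs from this by $(m_s-m)^\top\hat w$. That is a sum of $k$ terms of size $k^{-1/2}$, so it should be Gaussian and of order one.

In the model of [1] with $\mu_0\ne0$, there is no intercept and $m_s$ is a multiple of $m$. Training then fixes the offset as well. For odd activations both vectors vanish. Every activation simulated in [1] is of one of these two kinds.

The Gaussian formulation misses part of the offset because the network can measure the norm of its input. The average of the features at $x$ contains the term $c_2(\rho\|x\|^2/p-1)/\sqrt2$. This term has size $p^{-1/2}$ on noisy inputs and size one on clean inputs. Its coefficient is fitted on the former and extrapolated to the latter.

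## III. Technical Assumptions

**Assumption 1 (Gaussian Vectors).** The vectors $a_i,z_{ij}$ are independent and standard Gaussian. The unit vector $\xi$ is deterministic.

**Assumption 2 (Asymptotic Limit).** As $p\to\infty$, we have $n/p\to\alpha>0$ and $k/n\to\eta>0$. We write $\delta=\alpha\eta$. The parameters $\ell\ge1$, $\Delta>0$ and $\lambda>0$ are fixed.

**Assumption 3 (Generative Model).** The randomness of $\varphi$ is independent across samples and of all other variables. For standard Gaussian $s$, the label $y=\varphi(s)$ has finite moments of all orders and variance $\gamma>0$. We put $\gamma_2=\mathbb E[ys]$, $\gamma_3=\mathbb Ey$ and $\gamma_4=\mathbb E[yh_2(s)]$.

**Assumption 4 (Activation Function).** The function $\sigma$ is Lipschitz and not affine.

**Assumption 5 (Feature Matrix).** The columns $f_r$ of $F$ are uniform on the unit sphere. The biases $b_r$ have a fixed compactly supported law $\mathbb P_b$. All of these are independent of each other and of the data.

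Write $G=F^\top F$. Its norm is bounded with probability tending to one, and its spectral distribution converges to the Marchenko–Pastur law with ratio $\delta$ and mean one. We let $\kappa$ have this law. The matrix $F$ is rotationally invariant and has independent columns of equal norm, as required in [1].

## IV. Precise Analysis of the Noisy Formulation

### A. Precise Asymptotic Analysis

Let $b=0$, and put
$$S_a(\kappa)=\tilde\mu_1^2\kappa+\mu_2^2,\quad S_z(\kappa)=\hat\mu_1^2\kappa+\mu_3^2,\quad d_a=\rho^2c_2^2,\quad d_z=(1-\rho^2)c_2^2.$$
Each formulation is described by one row of the following table.

| | $J$ | $(S_0,d_0)$ | $(S_1,d_1)$ | $(S_j,d_j)$, $2\le j\le J$ | $\chi$ |
|---|---|---|---|---|---|
| noisy | $\ell$ | $(\lambda,0)$ | $(S_a+S_z/\ell,\ d_a+d_z/\ell)$ | $(S_z/\ell,\ d_z/\ell)$ | $\rho c_2\gamma_4$ |
| Gaussian | $\ell$ | $(\lambda,0)$ | $(S_a+S_z/\ell,\ 0)$ | $(S_z/\ell,\ 0)$ | $0$ |
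| limiting | $1$ | $(\lambda+S_z,\ d)$ | $(S_a,d_a)$ | none | $\rho c_2\gamma_4$ |

Sums over $j$ run from $1$ to $J$. Define $\omega_1,\dots,\omega_J>0$ by
$$\frac1{\omega_j}=1+\eta\,\mathbb E\frac{S_j}{g},\qquad g=S_0+\sum_j\omega_jS_j.\tag{4}$$
Put $q=\omega_1\tilde\mu_1\gamma_2\delta\,\mathbb E[\kappa/g]$. Define $e_1,\dots,e_J$ by the linear system
$$e_j=1_{j=1}(\gamma-2\tilde\mu_1\gamma_2q)+W[S_j],\qquad W[f]=(\omega_1\tilde\mu_1\gamma_2)^2\delta\,\mathbb E\frac{\kappa f}{g^2}+\eta\sum_j\omega_j^2e_j\,\mathbb E\frac{S_jf}{g^2}.\tag{5}$$
Both systems have unique solutions (Section VI-D). With $s,z$ independent and standard Gaussian, the error at offset $\tau$ is
$$\mathcal E(\tau)=4^{-\upsilon}\,\mathbb E\big(\varphi(s)-\hat\varphi(\tau+\mu_{1s}qs+\varsigma z)\big)^2,\qquad\varsigma^2=\mu_{1s}^2(W[\kappa]-q^2)+\mu_{2s}^2W[1].$$
The function $\mathcal E$ is the same for the noisy and Gaussian formulations. They differ through the following constants, in which $\Lambda=\delta\,\mathbb E[1/g]$:
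$$\Gamma=1+\Lambda\Big(d_0+\sum_j\omega_jd_j\Big),\qquad M=\frac{\omega_1\chi\Lambda}\Gamma,\qquad V=\frac1{\Gamma^2}\Big(W[1]+\frac{\Lambda^2}\alpha\sum_j\omega_j^2e_jd_j\Big).\tag{6}$$

**Theorem 1 (Limit Law).** *Let $b=0$. Suppose that either the intercept is trained, or $w_0=0$ and $\mu_0=\gamma_3=0$. Then, for each of the three formulations, $V>0$ and*
$$\big(\mathbf 1^\top\hat w,\ \mathcal E_{\rm test}\big)\xrightarrow{\ \rm law\ }\Big(\vartheta,\ \mathcal E\big(\gamma_3+(\mu_{0s}-\mu_0)\vartheta\big)\Big),\qquad\vartheta\sim\mathcal N(M,V).$$

For regression the limit is
$$\mathcal E(\gamma_3)+(\mu_{0s}-\mu_0)^2\vartheta^2.\tag{7}$$
It is non-degenerate whenever $\mu_{0s}\ne\mu_0$. By Jensen's inequality this holds for every convex activation, including ReLU and SoftPlus.

The second case of the theorem lies within the model of [1], where $\vartheta$ is set to zero. The conclusion of [1, Theorem 1] therefore fails for centered ReLU features.

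The cGEC fails there too. The law of $\vartheta^2$ determines $|M|$, since $\mathbb E\vartheta^4=3(\mathbb E\vartheta^2)^2-2M^4$. The Gaussian formulation has $M=0$, whereas the noisy one has $M\ne0$ whenever $c_2\gamma_4\ne0$.

### B. A Lower Bound for All Predictions

We now allow hidden biases, and regard the functions $m,m_s$ as elements of $L^2(\mathbb P_b)$.

**Theorem 2 (Lower Bound).** *Consider regression with the noisy formulation.*

*(a) Suppose that the intercept is trained and $m_s\ne m$, or that $w_0=0$ and $m,m_s$ are linearly independent. There is a constant $C$ such that, for every sequence of functions $\bar{\mathcal E}_p(F,b,\xi)$ and every $\epsilon>0$,*
$$\limsup_{p\to\infty}\ \mathbb P\big(|\mathcal E_{\rm test}-\bar{\mathcal E}_p|\le\epsilon\big)\le C\sqrt\epsilon.$$

*(b) Suppose that the intercept is trained and $m_s=m$, or that $w_0=0$, $m\neq0$ and $m_s$ is a multiple of $m$. Then $\mathcal E_{\rm test}-\bar{\mathcal E}_p\to0$ in probability for some such sequence.*

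*(c) Let $\mathbb P_b$ have infinite support. If $w_0=0$ and $\sigma(t)=A\cos(Bt+B')$, then (b) applies. In every other case, (a) applies.*

The exponent $1/2$ cannot be improved: take $\bar{\mathcal E}_p=\mathcal E(\gamma_3)$ in (7).

### C. Noise Regularization Effects

**Theorem 3 (The Missing Regularizer).** *In the setting of Theorem 1, let $\ell\to\infty$. The constants $(q,\varsigma,M,V)$ of the noisy formulation converge to those of (3) with $d=(1-\rho^2)c_2^2$. Taking $d=0$ instead leaves $\mathcal E(\cdot)$ unchanged and multiplies $\vartheta$, in law, by*
$$1+\frac{(1-\rho^2)c_2^2\Lambda}{1+\omega_1\rho^2c_2^2\Lambda},$$
*where $\omega_1$ and $\Lambda$ are those of (3).*

If $c_2\ne0$ and $\mu_{0s}\ne\mu_0$, the penalty $R$ of [1, Theorem 2] thus gives a limiting regression error that is strictly stochastically larger than the true one.

## V. An Example: ReLU Classification

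Take $\varphi=\hat\varphi=\operatorname{sign}$ and $b=0$. Use either ReLU with a trained intercept, or $\sigma(t)=\max(t,0)-(2\pi\rho)^{-1/2}$ without one. The second choice satisfies the assumptions of [1].

**Theorem 4 (Size of the Failure).** *Fix $\ell$, $\lambda$ and $\epsilon>0$. For each statement below there are $\alpha,\eta,\Delta$ such that it holds with probability at least $1-\epsilon$ for all large $p$.*

*(a) The noisy formulation has error at most $\epsilon$, and the Gaussian formulation has error at least $1/2-\epsilon$.*

*(b) The noisy formulation has error at least $1/2-\epsilon$, although setting $\vartheta=0$ predicts $\mathcal E(0)\le\epsilon$.*

*Proof.* Here $\gamma_3=\gamma_4=0$, so $M=0$. Direct computation gives
$$\tilde\mu_1=\mu_{1s}=\tfrac12,\quad c_2^2=\frac1{4\pi\rho},\quad\mu_0-\mu_{0s}=\frac{\rho^{-1/2}-1}{\sqrt{2\pi}},\quad S_a+S_z=\frac{\kappa/4+\mu_{2s}^2}\rho.$$
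First let $\alpha\to\infty$ with $\delta,\rho$ fixed. Then $\eta\to0$, $\omega_j\to1$, and the $e_j$ stay bounded. Put $I_{uv}=\delta\,\mathbb E[\kappa^u(\kappa/4+\mu_{2s}^2+\lambda\rho)^{-v}]$. In the limit,
$$q=\tfrac{\rho\gamma_2}2I_{11},\quad W[1]=\big(\tfrac{\rho\gamma_2}2\big)^2I_{12},\quad W[\kappa]=\big(\tfrac{\rho\gamma_2}2\big)^2I_{22},\quad V=W[1]/\Gamma^2.$$
The noisy formulation has $\Gamma=1+I_{01}/(4\pi)$, and the Gaussian one has $\Gamma=1$.

Now let $\delta\to\infty$. The variable $\kappa$ vanishes with probability $1-1/\delta$, and otherwise lies in $[(\sqrt\delta-1)^2,(\sqrt\delta+1)^2]$. Uniformly in $\rho\le1/2$, we get $I_{11}\to4$, $I_{22}\to16$, $\delta I_{12}\to16$ and $I_{01}\asymp\delta$. Hence $\varsigma/q\to0$, and the limiting offset $\tau$ satisfies
$$\frac{\operatorname{Var}\tau}{q^2}\asymp\frac1{\rho\delta^3}\quad\text{(noisy)},\qquad\frac{\operatorname{Var}\tau}{q^2}\asymp\frac1{\rho\delta}\quad\text{(Gaussian)}.$$
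The error $\mathcal E(\tau)$ tends to $0$ if $\tau/q\to0$, and to $1/2$ if $|\tau|/q\to\infty$. Take $\rho=\delta^{-2}$ for (a) and $\rho=\delta^{-4}$ for (b). Choose $\delta$ large, then $\alpha$ large, and apply Theorem 1. ∎

## VI. Technical Details: Analysis of the Noisy Formulation

Constants $c,C>0$ do not depend on $p$, and $\|\cdot\|$ is the Euclidean or operator norm. We write $Z=O_*(x)$ if $(\mathbb E\|Z\|^r)^{1/r}\le C_rx$ for every $r\ge1$.

### A. A Central Limit Theorem for Block Regression

Let $(y_i,\Psi_i)$, $i\le n$, be independent copies of $(y,\Psi)$, where $\Psi\in\mathbb R^{J\times k}$ has rows $\psi_j^\top$. We use two conditions.

**(B1)** The matrix $\Psi$ is a centered $C$-Lipschitz function of a standard Gaussian vector $X$. The label is a fixed, possibly random, function of a standard Gaussian linear form $s$ of $X$, and has all moments. Moreover,
$$\mathbb E\psi_j\psi_{j'}^\top=1_{j=j'}\Sigma_j,\qquad\mathbb Ey\psi_j=1_{j=1}\beta,\qquad\mathbb Es\psi_j=1_{j=1}\beta_0.$$

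**(B2)** Let $A,u_1,u_2,u_3$ be deterministic with bounded norms, and let $\|u_l\|_\infty\to0$. Then every subsequential limit in law of
$$\big(s,\ \Psi u_1,\ \Psi u_2,\ \Psi u_3,\ n^{-1/2}(\Psi A\Psi^\top-\mathbb E\Psi A\Psi^\top)\big)$$
is Gaussian.

Under (B1), the Gaussian Poincaré inequality $\|f-\mathbb Ef\|_{L^r}\le C_r\|\nabla f\|_{L^r}$ gives
$$\Psi u=O_*(\|u\|),\qquad\Psi=O_*(\sqrt n),\qquad\Psi A\Psi^\top-\mathbb E\Psi A\Psi^\top=O_*(\sqrt n\|A\|).\tag{8}$$
In particular, $\Sigma_j$ and $\beta$ have bounded norms.

Let $P$ be deterministic with $\lambda I\preceq P\preceq CI$, and let $\iota=(1,0,\dots,0)^\top$. Define
$$w=\arg\min_x\ \frac1n\sum_i\|y_i\iota-\Psi_ix\|^2+x^\top Px,\qquad Q=\Big(P+\frac1n\sum_i\Psi_i^\top\Psi_i\Big)^{-1}.$$
Let $w_i,Q_i$ be the same objects with the $i$th summand removed. Comparison with $x=0$ shows that $w,w_i=O_*(1)$. Put
$$\zeta_i=y_i\iota-\Psi_iw,\qquad L_i=y_i\iota-\Psi_iw_i,\qquad\Omega_i=(I+\Psi_iQ_i\Psi_i^\top/n)^{-1},\qquad\bar\zeta=\frac1n\sum_i\zeta_{i1}.$$
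The normal equations and the Woodbury formula give
$$\begin{gathered}Pw=\frac1n\sum_i\Psi_i^\top\zeta_i,\qquad\zeta_i=\Omega_iL_i,\qquad w-w_i=\frac1nQ_i\Psi_i^\top\zeta_i,\\ Q-Q_i=-\frac1nQ_i\Psi_i^\top\Omega_i\Psi_iQ_i,\qquad\Psi_iQ=\Omega_i\Psi_iQ_i.\end{gathered}\tag{9}$$
Until their limits are identified, $\omega_j$ and $e_j$ denote the finite-dimensional quantities
$$\omega_j=\big(1+\mathbb E\operatorname{tr}(\Sigma_jQ_1)/n\big)^{-1}\in[c,1],\qquad e_j=\mathbb EL_{1j}^2.$$
Finally, set $\Omega=\operatorname{diag}(\omega_j)$, $\bar\Sigma=\sum_j\omega_j\Sigma_j$, $\bar Q=(P+\bar\Sigma)^{-1}$ and $\bar w=\omega_1\bar Q\beta$.

**Lemma 1 (First-Order Equivalents).** *Assume (B1). For deterministic $u,u',A$ of bounded norm, each of the following is $O_*(n^{-1/2})$:*
$$u^\top(Q-\bar Q)u',\qquad\tfrac1n\operatorname{tr}A(Q-\bar Q),\qquad u^\top(w-\bar w),\qquad\bar\zeta-\omega_1\mathbb Ey,$$
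$$w^\top Aw-\bar w^\top A\bar w-\frac1n\sum_j\omega_j^2e_j\operatorname{tr}(\Sigma_j\bar QA\bar Q).$$
*The same holds with $(w_1,Q_1)$ in place of $(w,Q)$. If $\mathbb Ey^2>0$, then $e_1\ge c$ for large $n$.*

*Proof.* By (8) and (9), removing block $i$ changes each of $u^\top Qu'$, $\operatorname{tr}(AQ)/n$, $u^\top w$, $w^\top Aw$ and $\bar\zeta$ by $O_*(1/n)$. For $\bar\zeta$, note that $n^{-1}Q_i\sum_{i'\ne i}\psi_{i'1}$ is the leave-one-out solution for the constant label $1$, so it has bounded norm.

By Burkholder's inequality, all five quantities are within $O_*(n^{-1/2})$ of their means. Together with (8), this gives $\Omega_i=\Omega+O_*(n^{-1/2})$.

We now compute the means. By exchangeability and (9), up to errors of order $n^{-1/2}$,
$$\begin{aligned}u^\top(I-P\,\mathbb EQ)u'&=\mathbb E[u^\top\Psi_1^\top\Omega_1\Psi_1Q_1u']=u^\top\bar\Sigma\,\mathbb EQ\,u',\\ u^\top P\,\mathbb Ew&=\mathbb E[u^\top\Psi_1^\top\Omega_1L_1]=u^\top(\omega_1\beta-\bar\Sigma\,\mathbb Ew),\\ \mathbb E\bar\zeta&=\omega_1\mathbb EL_{11}=\omega_1\mathbb Ey.\end{aligned}$$
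The errors are uniform over unit vectors $u,u'$. This proves the first four claims. For $B=\bar QA$, with the same accuracy,
$$\begin{aligned}\mathbb E[w^\top PBw]&=\mathbb E[\zeta_1^\top\Psi_1Bw_1]+\tfrac1n\mathbb E[\zeta_1^\top\Psi_1BQ_1\Psi_1^\top\zeta_1]\\&=\omega_1\beta^\top B\bar w-\mathbb E[w^\top\bar\Sigma Bw]+\tfrac1n\sum_j\omega_j^2e_j\operatorname{tr}(\Sigma_jB\bar Q).\end{aligned}$$
Since $(P+\bar\Sigma)B=A$, the fifth claim follows.

Finally, $\beta\beta^\top\preceq\mathbb E[y^2]\Sigma_1$ and $\bar Q^{1/2}\bar\Sigma\bar Q^{1/2}\preceq(1-c)I$. Hence $\beta^\top\bar w\le(1-c)\mathbb Ey^2$, and $\mathbb E[y_1L_{11}]\ge c\,\mathbb Ey^2-o(1)$. The Cauchy–Schwarz inequality bounds $e_1$ from below. ∎

The offset involves vectors of norm $\sqrt n$. For these, Lemma 1 gives only tightness. The next lemma identifies the fluctuation.

**Lemma 2 (Central Limit Theorem).** *Assume (B1), (B2), $\mathbb Ey=0$ and $\|\bar w\|_\infty\to0$. Let $u$ be deterministic with $\|u\|\le C\sqrt n$, and suppose that $v=\bar Qu$ satisfies*
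$$\|v\|_\infty+|v^\top\beta|+|v^\top\beta_0|+\sum_j|v^\top\Sigma_j\bar w|=o(\sqrt n).\tag{10}$$
*Put $T=u^\top(w-\bar w)$ and $V_n=n^{-1}\sum_j\omega_j^2e_j\,v^\top\Sigma_jv$. Then $\mathbb E\,{\rm e}^{{\rm i}tT}-{\rm e}^{-t^2V_n/2}\to0$ for every real $t$.*

*Proof.* Write $\Psi,L,\zeta$ for $\Psi_1,L_1,\zeta_1$, and write $\mathbb E'$ for expectation over the first block. Put
$$U=\Psi v/\sqrt n,\qquad U'=\Psi Q_1u/\sqrt n,\qquad Y=v^\top(\omega_1\beta-\bar\Sigma w).$$
Let $T_1,Y_1$ denote $T,Y$ with $w_1$ in place of $w$. We have
$$T=v^\top Pw-Y,\qquad T-T_1=U'^\top\zeta/\sqrt n,\qquad Y-Y_1=O_*(n^{-1/2}).$$
Lemma 1 and (10) give $T=O_*(1)$ and $\|Y\|_{L^2}=o(\sqrt n)$. It follows that
$$\mathbb E[Y{\rm e}^{{\rm i}tT}]=\mathbb E[Y_1{\rm e}^{{\rm i}tT_1}]+o(1).\tag{11}$$
By (9), exchangeability and a Taylor expansion,
$$\mathbb E[v^\top Pw\,{\rm e}^{{\rm i}tT}]=\mathbb E\Big[{\rm e}^{{\rm i}tT_1}\Big(\sqrt n\,\mathbb E'[U^\top\zeta]+{\rm i}t\,\mathbb E'[(U^\top\zeta)(U'^\top\zeta)]\Big)\Big]+O(n^{-1/2}).\tag{12}$$

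The factor $\sqrt n$ requires one more term in the expansion of $\Omega_1$. Let $H=n^{-1/2}(\Psi Q_1\Psi^\top-\mathbb E'\Psi Q_1\Psi^\top)$. Then $\Omega_1^{-1}=\Omega^{-1}+n^{-1/2}(H+H_0)$, where $H_0$ is diagonal and independent of the first block, and $H,H_0=O_*(1)$. Since $\|\Omega_1\|,\|\Omega\|\le1$, the resolvent identity yields
$$\sqrt n\,\mathbb E'[U^\top\zeta]=Y_1-\mathbb E'[U^\top\Omega(H+H_0)\Omega L]+O_*(n^{-1/2}).\tag{13}$$

We claim that the following tend to zero in probability:
$$\mathbb E'[U_jL_j],\qquad\mathbb E'[U_jH_{jj'}L_{j'}],\qquad\mathbb E'[U_jU'_{j'}L_jL_{j'}]-\mathbb E'[U_jU'_{j'}]\,\mathbb E'[L_jL_{j'}].\tag{14}$$
Apply Lemma 1 to each coordinate, using fourth moments and a union bound. It shows that $\|w_1\|_\infty$ and $\|Q_1u\|_\infty/\sqrt n$ tend to zero in probability. The same lemma gives $v^\top\Sigma_jw_1/\sqrt n\to0$ in probability, and $\|w_1\|\le C$ with probability tending to one. It therefore suffices to prove (14) for deterministic sequences $(w_1,Q_1)$ with these properties.

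By (B2), along a further subsequence, $(s,\Psi w_1,U,U',H)$ converges in law to a centered Gaussian vector. The convergence holds jointly with $y$. Indeed, the conditional law of $y$ is a fixed function of $s$, and bounded measurable functions of $s$ can be approximated in $L^1$ by continuous ones. All moments converge as well.

In the limit, $U$ is uncorrelated with $(s,\Psi w_1)$. Let $Z$ be any coordinate of the limiting Gaussian vector, and write $Z=aU_j+Z'$ with $Z'$ uncorrelated with $U_j$. Then $U_j$ is independent of $(Z',L)$. For every polynomial $f$, this gives
$$\mathbb E[U_jf(L)]=0,\qquad\mathbb E[U_jZf(L)]=\mathbb E[U_jZ]\,\mathbb Ef(L).$$
Since $\mathbb EL=0$, the claim (14) follows. The quantities in (14) are $O_*(1)$, so they also tend to zero in $L^2$.

By Lemma 1, up to $O_*(n^{-1/2})$ we have $\mathbb E'[U_jU'_{j'}]=1_{j=j'}v^\top\Sigma_jv/n$ and $\mathbb E'L_j^2=e_j$. Combining (11)–(14) gives
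$$\mathbb E[T{\rm e}^{{\rm i}tT}]={\rm i}tV_n\,\mathbb E\,{\rm e}^{{\rm i}tT}+o(1).$$
Take any subsequence on which $V_n\to V_\infty$ and $T$ converges in law. The limiting characteristic function solves $\phi'=-tV_\infty\phi$ with $\phi(0)=1$. This proves the lemma. ∎

### B. Reducing the Three Formulations

Choose an orthogonal $\ell\times\ell$ matrix $O$ with first row $\ell^{-1/2}\mathbf 1^\top$. Stack the $\ell$ feature vectors of sample $i$ as rows, subtract $m^\top$ from each, and multiply on the left by $\ell^{-1/2}O$. Call the result $\Psi_i$. For (3), take the single row $(\hat\sigma(F^\top a_i)-m)^\top$. Each objective becomes
$$\frac1n\sum_i\big\|(y_i-w_0-m^\top w)\iota-\Psi_iw\big\|^2+w^\top Pw,\tag{15}$$
where $P$ is the matrix of its quadratic penalty.

**Lemma 3 (Joint Normality).** *Fix deterministic $F,b$, where $F$ has unit columns and $\|F\|,\|b\|_\infty\le C$. Then (B1) and (B2) hold for the three formulations, and for the centered test features.*

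Let $D_\nu$ be the diagonal matrix with entries $\mathbb E[\sigma(z/\sqrt\rho+b_r)h_\nu(z)]$. With $\circ$ denoting entrywise powers, put
$$K(t)=\sum_{\nu\ge1}t^\nu D_\nu G^{\circ\nu}D_\nu.$$
By Mehler's formula, the noisy formulation has $\Sigma_j=1_{j=1}K(\rho)+(K(1)-K(\rho))/\ell$. The limiting formulation has $\Sigma_1=K(\rho)$. The Gaussian formulation has $\Sigma_j=S_j(G)$.

Write $\theta=F^\top\xi$. Call a vector *admissible* if it is a linear combination of $\mathbf 1,m,m_s$ whose coefficients depend only on $(G,b)$ and are bounded with probability tending to one.

**Lemma 4 (Population Quantities).** *The following hold in probability over $(F,b)$.*

*(a) For $t\in[0,1]$, in operator norm,*
$$K(t)=tD_1GD_1+\sum_{\nu\ge2}t^\nu D_\nu^2+\frac{t^2}pD_2\mathbf 1\mathbf 1^\top D_2+o_P(1).$$
*Hence $\Sigma_1\succeq cI$ with probability tending to one. If $b=0$, then $\Sigma_j=S_j(G)+d_j\mathbf 1\mathbf 1^\top/p+o_P(1)$.*

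*(b) We have $\beta_0=\sqrt\rho D_1\theta$ and $\beta=\gamma_2\beta_0+\rho\gamma_4D_2\theta^{\circ2}+O_P(1/p)$, with $\|\theta^{\circ2}\|=O_P(p^{-1/2})$. The second term of $\beta$ is absent for the Gaussian formulation.*

*(c) We have $\|\bar w\|_\infty\to0$. Every admissible $u$ satisfies (10) and $u^\top\bar w=O_P(1)$.*

*(d) For continuous $f$ on $[0,\infty)$, $\mathbf 1^\top f(G)\mathbf 1/k\to\mathbb Ef(\kappa)$.*

Both lemmas are proved in Section VIII. By passing to almost surely convergent subsequences, we may apply Lemmas 1 and 2 conditionally on $(F,b)$.

We also use rotational invariance. The matrices $\Sigma_j,\bar Q$ depend only on $(G,b)$. The joint law of $(G,b,\theta)$ is unchanged if $\xi$ is replaced by an independent uniform unit vector.

### C. Analysis of the Offset

From now on, $w$ and $\bar\zeta$ refer to block regression with the centered labels $y_i-\gamma_3$.

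**Lemma 5 (Offset).** *If the intercept is trained, or if $w_0=0$, $m=0$ and $\gamma_3=0$, then*
$$\hat\tau=\gamma_3+(m_s-m)^\top w+o_P(1),\qquad\mathbf 1^\top\hat w=\mathbf 1^\top w+o_P(1).$$
*If $w_0=0$ and $m\ne0$ in $L^2(\mathbb P_b)$, then*
$$\hat\tau=t\gamma_3+(m_s-tm)^\top w+o_P(1),\qquad t=\frac{m_s^\top\bar Qm}{m^\top\bar Qm}.$$
*In all these cases $\|\hat w-w\|=o_P(1)$.*

*Proof.* Let $w'$ and $\bar\zeta'$ refer to the constant label $1$, for which $\beta=0$. Lemmas 1 and 4 give $\bar\zeta=O_P(n^{-1/2})$ and $\bar\zeta'=\omega_1+o_P(1)$. They also show that $u^\top w$ and $u^\top w'$ are $O_P(1)$ for admissible $u$. Put $x=\gamma_3-\hat w_0-m^\top\hat w$.

With an intercept, the normal equations of (15) read $\hat w=w+xw'$ and $\bar\zeta+x\bar\zeta'=0$. Thus $x=O_P(n^{-1/2})$, and the claims follow. If $w_0=0$, $m=0$ and $\gamma_3=0$, then $\hat w=w$.

In the remaining case, let $\hat\zeta$ be the average first coordinate of the residuals in (15). The normal equations give
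$$\hat w=w+xw'+\hat\zeta Qm.\tag{16}$$
Substitute (16) into the definitions of $\hat\zeta$ and $x$. With $\Pi=1+m^\top w'=O_P(1)$, we obtain
$$\Pi\hat\zeta=\bar\zeta+x\bar\zeta',\qquad\Pi x+\hat\zeta\,m^\top Qm=\gamma_3-m^\top w.$$
By Lemma 1, $m^\top Qm=m^\top\bar Qm+O_P(\sqrt n)$, which is of order $n$. Therefore
$$x=\frac{\Pi(\gamma_3-m^\top w)-\bar\zeta\,m^\top Qm}{\Pi^2+\bar\zeta'\,m^\top Qm}=O_P(n^{-1/2}),\qquad\hat\zeta=\frac{\gamma_3-m^\top w+o_P(1)}{m^\top Qm}.$$
Insert these into (16), and use $m_s^\top Qm=m_s^\top\bar Qm+O_P(\sqrt n)$. ∎

### D. Proof of Theorem 1

*1) The scalar equations.* Lemma 1 gives $1/\omega_j=1+\operatorname{tr}(\Sigma_j\bar Q)/n+o(1)$. Bounded rank-one terms do not affect limits of normalized traces. By Lemma 4(a), every limit point of $(\omega_j)$ therefore solves (4).

For uniqueness, write (4) as $x=\Phi(x)$ with $x_j=1/\omega_j$. The map $\Phi$ is nondecreasing, and $\Phi(tx)<t\Phi(x)$ in every coordinate when $t>1$. If two solutions had $t=\max_jx_j/x_j'>1$, then $x\le\Phi(tx')<tx'$, a contradiction. So $(\omega_j)$ converges to the unique solution of (4).

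Let $A$ be a fixed product of the matrices $G,\Sigma_j,\bar Q$, and let $f$ be the corresponding product of $\kappa,S_j,1/g$. Then $A-f(G)$ is a bounded matrix of bounded rank plus $o_P(1)$. Hence $\operatorname{tr}A/n\to\eta\,\mathbb Ef$. By rotational invariance, $\theta^\top A\theta\to\delta\,\mathbb E[\kappa f]$. Moreover,
$$e_j=1_{j=1}(\gamma-2\beta^\top\mathbb Ew_1)+\mathbb E[w_1^\top\Sigma_jw_1],$$
so Lemmas 1 and 4 show that every limit point of $(e_j)$ solves (5).

The system (5) has the form $e=e^0+Ne$, with $N_{jj'}=\eta\omega_{j'}^2\mathbb E[S_jS_{j'}/g^2]\ge0$. We have
$$\sum_{j'}N_{jj'}/\omega_{j'}\le\eta\,\mathbb E[S_j/g]<1/\omega_j.$$
Thus $N$ has spectral radius below one, and the solution is unique. We conclude that, in probability,
$$\theta^\top w\to q,\qquad\|w\|^2\to W[1],\qquad\|Fw\|^2\to W[\kappa].\tag{17}$$
In particular, $W[\kappa]\ge q^2$ and $W[1]\le\gamma/\lambda$. Since $e_1>0$ and $S_1\ge\mu_2^2>0$, we have $W[1]>0$. Hence $V>0$ and $\varsigma>0$.

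*2) The sum of the weights.* Take $u=\mathbf 1$. The Sherman–Morrison formula and Lemma 4(d) give
$$v=\bar Q\mathbf 1=\Gamma^{-1}g(G)^{-1}\mathbf 1+o_P(\sqrt n).$$
Using Lemma 4(a) and (d) again,
$$\frac{\mathbf 1^\top v}p\to\frac\Lambda\Gamma,\qquad\frac{\|Fv\|^2}p\to\frac{\delta\,\mathbb E[\kappa/g^2]}{\Gamma^2},\qquad\frac{v^\top\Sigma_jv}n\to\frac{\eta\,\mathbb E[S_j/g^2]+d_j\Lambda^2/\alpha}{\Gamma^2}.\tag{18}$$
By Lemma 4(b),
$$\mathbf 1^\top w=\omega_1\tilde\mu_1\gamma_2\,\xi^\top Fv+\omega_1\chi\,\xi^\top F\operatorname{diag}(v)F^\top\xi+T+o_P(1).$$
For uniform $\xi$, the first term is asymptotically a centered Gaussian variable with variance $(\omega_1\tilde\mu_1\gamma_2)^2\lim\|Fv\|^2/p$. The quadratic form has mean $\mathbf 1^\top v/p$ and variance $O(\|v\|^2/p^2)$, so the second term tends to $M$.

Both terms are functions of $F$. By Lemma 2 and (18), the conditional law of $T$ given $F$ tends to a fixed centered Gaussian law. So $T$ is asymptotically independent of them. The two variances add up to $V$, and $\mathbf 1^\top w$ converges in law to $\mathcal N(M,V)$.

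*3) The generalization error.* The test prediction is $\hat\tau+\hat w^\top(\sigma(F^\top a)-m_s)$. Lemmas 1, 4 and 5 give $\|\hat w\|_\infty\to0$ in probability. By Lemma 3, given $F$ and the training data, the second summand and $a^\top\xi$ are asymptotically jointly Gaussian.

Their covariance is $\mu_{1s}\theta^\top\hat w$. By Lemma 4(a) with $\rho=t=1$, the variance of the summand is
$$\mu_{1s}^2\|F\hat w\|^2+\mu_{2s}^2\|\hat w\|^2+O\big((\mathbf 1^\top\hat w)^2/p\big)+o_P(1).$$
Since $\hat\tau$ is tight, (17) gives $\mathcal E_{\rm test}=\mathcal E(\hat\tau)+o_P(1)$. For classification this step uses $\varsigma>0$. Finally, $\mathcal E$ is continuous, and Lemma 5 gives $\hat\tau=\gamma_3+(\mu_{0s}-\mu_0)\mathbf 1^\top\hat w+o_P(1)$. ∎

### E. Proof of Theorem 2

Let $K_s$ be the covariance of the test features, and let $\beta_s$ be their covariance with the label. Both have bounded norm with probability tending to one, and
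$$\mathcal E_{\rm test}=(\hat\tau-\gamma_3)^2+\gamma-2\beta_s^\top\hat w+\hat w^\top K_s\hat w.$$
Take $u=m_s-m$ with an intercept, and $u=m_s-tm$ without one. These vectors are admissible. By Lemmas 1, 4 and 5,
$$\mathcal E_{\rm test}=A_p+(B_p+T)^2+o_P(1),\qquad T=u^\top(w-\bar w),$$
where $A_p,B_p$ are tight and depend only on $(F,b,\xi)$. In case (b) we have $u=0$, which proves that part.

In case (a), the law of large numbers gives $\|u\|^2\ge cn$ with probability tending to one. Since $e_1\ge c$ and $\Sigma_1\succeq cI$, we get $V_n\ge c$. By Lemma 2, the conditional law of $T$ approaches $\mathcal N(0,V_n)$ in Kolmogorov distance.

For any real $A,B$, the set $\{x:|(B+x)^2-A|\le2\epsilon\}$ consists of at most two intervals, of total length at most $4\sqrt\epsilon$. The density of $\mathcal N(0,V_n)$ is uniformly bounded. This proves (a).

For (c), suppose that $t_1m+t_2m_s=0$ in $L^2(\mathbb P_b)$, with $(t_1,t_2)\ne0$. Both functions are real analytic, and the support of $\mathbb P_b$ has an accumulation point. The identity therefore holds on $\mathbb R$. Taking Fourier transforms of tempered distributions gives
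$$\big(t_1{\rm e}^{-\Delta^2x^2/2}+t_2\big){\rm e}^{-x^2/2}\,\mathcal F\sigma=0.$$
The multiplier has no real zero, a double zero at the origin, or two simple zeros $\pm B$. Accordingly, $\sigma$ is zero, affine, or a sinusoid. The first two are excluded by Assumption 4.

The relation $m_s=m$ gives the double zero, so it never holds. A sinusoid of frequency $B$ has $m={\rm e}^{-\Delta^2B^2/2}m_s\ne0$. This proves (c). ∎

### F. Large Number of Noise Injections

We prove Theorem 3. Since $g\ge\lambda$, equation (4) gives $\omega_1\ge c$ and $\omega_j=1-O(1/\ell)$, uniformly for $j\ge2$. Thus $g=\lambda+S_z+\omega_1S_a+O(1/\ell)$. By uniqueness, $\omega_1$ converges to its value for (3).

The bound $W[1]\le\gamma/\lambda$ shows that $e_1$ is bounded and that $e_j=W[S_z]/\ell=O(1/\ell)$ for $j\ge2$. The terms with $j\ge2$ in the sums defining $W$ and $V$ therefore total $O(1/\ell)$. By uniqueness in (5), $e_1$ also converges to its value for (3).

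Finally, $\sum_j\omega_jd_j\to\omega_1d_a+d_z$, which corresponds to $d=d_z$. The parameter $d$ enters only through $\Gamma$, and both $M$ and $\sqrt V$ are proportional to $1/\Gamma$. This gives the stated factor. ∎

## VII. Conclusion

Deterministic formulas for noise injection depend on an alignment between the mean features on noisy and clean inputs. An intercept or hidden biases typically destroy this alignment, and so does centering a convex activation. The generalization error then remains random in high dimension, and the Gaussian formulation can give the wrong law for it.

Our results leave the predictions of [1] uncontradicted when $w_0=0$, $b=0$, and either $\mu_0\ne0$ or the activation is odd. The proofs require a Lipschitz activation, spherical feature columns and the squared training loss.

## VIII. Appendix: Additional Technical Details

### A. Proof of Lemma 3: Joint Normality

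The Lipschitz bound follows from $\|F\|\le C$. The covariance identities in (B1) follow from the choice of $O$ and the exchangeability of the noisy copies given $a$.

For (B2), write the centered features of copy $j$ as $\phi_j=\sigma(B_j^\top X+b)-\mathbb E\sigma(B_j^\top X+b)$, where $\|B_j\|\le C$. By the Cramér–Wold device, it suffices to treat a fixed linear combination $Z$ of $s$, of terms $u^\top\phi_j$, and of centered terms $n^{-1/2}\phi_j^\top A\phi_{j'}$.

We use the following result [16, Theorem 2.2]. Let $Z$ be a $C^2$ function of a standard Gaussian vector, with finite fourth moment. Its total variation distance from the Gaussian law with the same mean and variance is at most
$$2\sqrt5\,(\mathbb E\|\nabla Z\|^4)^{1/4}(\mathbb E\|\nabla^2Z\|^4)^{1/4}/\operatorname{Var}Z.$$

First suppose that $\sigma$ is smooth and $\sigma''$ is bounded. Then $\nabla Z=O_*(1)$. The Hessian of a linear term has norm at most $C\|u\|_\infty$. The Hessian of a quadratic term has norm at most
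$$Cn^{-1/2}\big(1+\|A\phi_{j'}\|_\infty+\|A^\top\phi_j\|_\infty\big).$$
Each coordinate of $A\phi_{j'}$ and $A^\top\phi_j$ is $O_*(1)$, so the maxima are $O(n^{1/4})$ in $L^4$. Thus $\|\nabla^2Z\|\to0$ in $L^4$. Every limit of $Z$ is therefore Gaussian, possibly degenerate.

For Lipschitz $\sigma$, let $\sigma_\epsilon(t)=\mathbb E\sigma(t+\epsilon z)$, and define $\phi_{j,\epsilon}$ and $Z_\epsilon$ accordingly. Let $D,D_\epsilon$ be the diagonal matrices of derivatives of $\sigma,\sigma_\epsilon$ at the preactivations. We have $\|\sigma-\sigma_\epsilon\|_\infty\le C\epsilon$. By dominated convergence, the entries of $D-D_\epsilon$ tend to zero in $L^4$ as $\epsilon\to0$, uniformly over bounded biases.

The gradient of $Z-Z_\epsilon$ is a sum of boundedly many terms of the forms
$$B_j(D-D_\epsilon)u,\qquad n^{-1/2}B_j(D-D_\epsilon)A\phi_{j'},\qquad n^{-1/2}B_jD_\epsilon A(\phi_{j'}-\phi_{j',\epsilon}),$$
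with $A$ possibly transposed. Each tends to zero in $L^2$, uniformly in $p$. For the middle one, apply the Cauchy–Schwarz inequality to each coordinate. The Poincaré inequality gives $\sup_p\mathbb E(Z-Z_\epsilon)^2\to0$, so every limit of $Z$ is Gaussian.

This argument also covers $\hat\sigma$ and the test features. In the Gaussian formulation $\Psi$ is linear in $X$, so the Hessian of $Z$ is $O(n^{-1/2})$ directly. ∎

### B. Proof of Lemma 4: Population Quantities

*(a)* With probability tending to one, $\max_{r\ne r'}|G_{rr'}|\le C\sqrt{\log p/p}$. Bounding row sums gives $\sum_{\nu\ge3}\|G^{\circ\nu}-I\|\to0$.

Write $G^{\circ2}=(1-1/p)I+\mathbf 1\mathbf 1^\top/p+B$. The matrix $B$ has zero diagonal and off-diagonal entries $h(f_r,f_{r'})$, where $h(f,f')=(f^\top f')^2-1/p$. The fourth moments of the sphere give
$$\mathbb E_f[h(f,f')h(f,f'')]=\frac2{p(p+2)}h(f',f'').$$
In $\mathbb E\operatorname{tr}B^4$, each term with four distinct indices is therefore $O(p^{-6})$. There are $O(k^3)$ other terms, each $O(p^{-4})$. Hence $\|B\|\to0$ in probability, which proves the expansion.

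The diagonal entries of $\sum_{\nu\ge2}\rho^\nu D_\nu^2$ are continuous in the bias, and are positive because $\sigma$ is not affine. They are thus bounded below on the support of $\mathbb P_b$. The statements about $\Sigma_j$ follow.

*(b)* Mehler's formula gives
$$\beta_r=\sum_{\nu\ge1}(D_\nu)_{rr}\,\mathbb E[yh_\nu(s)]\,(\sqrt\rho\,\theta_r)^\nu,$$
and likewise for $\beta_0$. The terms with $\nu\ge3$ sum to at most $C|\theta_r|^3$ in absolute value. Now use $\mathbb E\theta_r^4=O(p^{-2})$ and $\mathbb E\theta_r^6=O(p^{-3})$. For the Gaussian formulation, (2) gives $\beta=\tilde\mu_1\gamma_2\theta$ exactly.

*(c)* Let $x$ depend only on $(G,b)$. By rotational invariance, $x^\top\theta$ is conditionally sub-Gaussian with scale $C\|x\|/\sqrt p$. Together with (b), this gives $\|\bar Q\beta\|_\infty\to0$. It also shows that $v^\top\beta$, $v^\top\beta_0$ and $v^\top\Sigma_j\bar w$ are $O_P(1)$. In particular, $u^\top\bar w=\omega_1v^\top\beta=O_P(1)$.

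It remains to bound $\|v\|_\infty$. By (a),
$$\bar Q^{-1}=N(\omega)+\frac tpx_0x_0^\top+o_P(1).$$
Here $t\ge0$ is bounded, and $x_0$ has bounded entries depending only on $b$. The matrix $N(\omega)\succeq\lambda I$ is a multiple of $D_1GD_1$ plus a diagonal matrix, with coefficients affine in $\omega\in[0,1]^J$.

Fix $\omega$, and let $E$ be a diagonal matrix of independent random signs. Replacing $F$ by $FE$ preserves its law and replaces $N(\omega)^{-1}$ by $EN(\omega)^{-1}E$. For every $x$ with bounded entries depending only on $b$, Hoeffding's inequality therefore gives $\|N(\omega)^{-1}x\|_\infty=O_P(\sqrt{\log n})$.

The map $\omega\mapsto N(\omega)^{-1}$ is Lipschitz in operator norm. A finite net then gives $\sup_\omega\|N(\omega)^{-1}x\|_\infty=o_P(\sqrt n)$. By the Sherman–Morrison formula, $v$ is a bounded linear combination of such vectors, plus a vector of norm $o_P(\sqrt n)$. This proves (10).

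*(d)* By the same sign symmetry, $\mathbf 1^\top f(G)\mathbf 1$ has the law of $\mathbf 1^\top Ef(G)E\mathbf 1$. Given $G$, the latter has mean $\operatorname{tr}f(G)$ and variance at most $2\operatorname{tr}f(G)^2=O_P(k)$. ∎
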